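# Covariance adaptation in semi-bandits with heavy-tailed outcomes: optimal cost and optimal range of gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic combinatorial semi-bandits whose outcomes have an unknown covariance matrix. Perrault, Perchet and Valko proved a covariance-dependent regret bound for sub-Gaussian marginals, under a joint sub-exponential condition and for very small gaps. We show that the joint condition is unnecessary and that a bound on any moment of order $p>2$ is enough. Our bound holds for all gaps, has no $\log^2 m$ factor, and reaches the optimal leading constant $2$. The tails enter through one additive term, which we prove optimal up to a universal factor. This determines the range of gaps in which the covariance governs the regret, and shows that a bound on second moments does not allow adaptation. The algorithm only needs linear optimization over the action set. We also apply it to sparse outcomes.

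## 1. Introduction

An adaptive algorithm should benefit from an easy instance without being told that it is easy. We ask how much a learner must know about the tails of its data in order to benefit from an unknown correlation structure, and what this adaptation costs.

In a *stochastic combinatorial semi-bandit*, there are $n$ arms and a collection $\mathcal A$ of subsets of $[n]$, called actions, of maximal size $m$. At round $t$, the agent plays $A_t\in\mathcal A$, observes the outcomes $(X_{i,t})_{i\in A_t}$ and earns their sum. The vectors $\mathbf X_t$ are i.i.d., with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$. Let $R_T$ be the expected regret after $T$ rounds. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest positive gaps of an action, and put
$$\sigma_i^2\triangleq\max_{A\in\mathcal A,\ i\in A}\ \sum_{j\in A}0\vee\Sigma_{ij},\qquad V\triangleq\sum_{i\in[n]}\sigma_i^2 .$$

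**The result of Perrault et al. (2020) and its limitations.** These authors assume $\kappa^2$-sub-Gaussian marginals, together with
$$\mathbb E\,e^{\boldsymbol\lambda^\top(\mathbf X-\boldsymbol\mu)}\le e^{\boldsymbol\lambda^\top\boldsymbol\Sigma\boldsymbol\lambda}\quad\text{whenever }\|\boldsymbol\lambda\|_1\le 1/(2\kappa).\tag{1}$$
For $\kappa=1$, their Theorem 2 states that the algorithm ESCB-C satisfies
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\lesssim\log^2(m+1)\frac V\Delta\qquad\text{if}\qquad \Delta^{2/3}\vee\Delta\Big(1+\log\frac{\Delta_{\max}}\Delta\Big)\lesssim\frac{V\log(m+1)}{n^2},\tag{2}$$
where $\lesssim$ hides a universal constant. Three points are left open.

- (i) The hypotheses exclude heavy tails. Condition (1) also excludes some sub-Gaussian laws that have rare large values.
- (ii) The range of gaps is narrow. Outside it, covariance estimation adds terms as large as $n^2\Delta^{-1/3}\log T$ to their bound, and no lower bound accounts for these terms.
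- (iii) The bound exceeds their lower bound by a factor of order $\log^2(m+1)$, and the algorithm solves a nonlinear problem over $\mathcal A$ at every round.

**Contributions.** We describe the tails by a known *envelope* $b$, meaning that $\mathbb E(X_i-\mu_i-b(\varepsilon))^+\le\varepsilon$ for all $\varepsilon>0$. We make no assumption on the dependence between arms. Theorems 1 and 2 show that the optimal coefficient of $\log T$, in the worst case over instances with given $n,m,V,\Delta$, is
$$\Theta\Big(\frac V\Delta+n\,b\Big(\frac\Delta m\Big)\Big),$$
with universal constants. For $\kappa=1$, this gives the following.

| Known about the marginals | Optimal additive term | The rate $V/\Delta$ is attainable when |
|---|---|---|
| bounded | $n$ | $\Delta\lesssim V/n$ |
| sub-Gaussian | $n\sqrt{\log(e+m/\Delta)}$ | $\Delta\sqrt{\log(e+m/\Delta)}\lesssim V/n$ |
| moment of order $p>2$ | $n(m/\Delta)^{1/(p-1)}$ | $m^{\frac1{p-1}}\Delta^{\frac{p-2}{p-1}}\lesssim V/n$ |
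| second moment | $nm/\Delta$ | $V\gtrsim nm$ (no adaptation) |

In particular, if the marginals are $\kappa^2$-sub-Gaussian, then without (1) and without any gap condition,
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac{2V}{\Delta}+56\,n\kappa\sqrt{\log(e+m\kappa/\Delta)} .$$

The proof has three ingredients. The first is an empirical Bernstein inequality for sums of dependent heavy-tailed means, which needs no confidence interval on $\boldsymbol\Sigma$. The second is a per-arm index that stays optimistic although its bonus is divided by an estimated gap. The third is a self-bounding argument, which replaces the peeling responsible for the $\log^2 m$ factor.

**Prior work on stochastic semi-bandits.** Kveton et al. (2015) obtained the rate $nm\log(T)/\Delta$ for bounded outcomes. Combes et al. (2015) improved it for independent outcomes, and Degenne and Perchet (2016) for a known sub-Gaussian matrix. Following Perrault et al. (2020), Zhou et al. (2024) proved gap-free covariance-adaptive bounds, and Kim et al. (2025) reduced the number of optimization calls. Both papers assume bounded outcomes, and the gap-dependent bound of Zhou et al. keeps the $\log^2m$ factor.

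Another line of work aims at the instance-wise constant of Graves and Lai (1997). It includes efficient methods for Gaussian semi-bandits with independent noise (Cuvelier et al., 2021; Wagenmaker et al., 2021), and general methods for regular model classes (Combes et al., 2017; Dong and Ma, 2023). These results can be sharper than ours on a given instance of their model. They do not give explicit bounds for unknown dependence and heavy tails.

**Heavy-tailed bandits.** For ordinary bandits with bounded rewards, Audibert et al. (2009) obtained a variance term plus a range term. Bubeck et al. (2013) treated moments of order $p\le2$, and Agrawal et al. (2021) attained the optimal asymptotic constant under a moment constraint. Adaptation to an unknown moment bound is a different question (Genalti and Metelli, 2026).

**Ideas taken from earlier work.** The quantities $\sigma_i^2$ and the axis-realignment inequality come from Perrault et al. (2020). Like them, we use a covering argument in the style of Magureanu et al. (2014). Our supermartingale extends that of Fan et al. (2015), which underlies the empirical Bernstein bounds of Howard et al. (2021). The trade-off between range and bias, and the use of rare jumps in lower bounds, follow Bubeck et al. (2013). Our bonus is related to inverse gap weighting (Abe and Long, 1999) and to its semi-bandit versions (Qin and Zhang, 2026). Forced exploration is standard in asymptotically optimal algorithms (Combes et al., 2017).

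## 2. Technical background

For $\mathbf x\in\mathbb R^n$, write $x(A)\triangleq\sum_{i\in A}x_i$. Fix an optimal action $A^*$, which need not be unique. The gap of $A$ is $\Delta(A)\triangleq\mu(A^*)-\mu(A)$, so that $R_T=\mathbb E\sum_{t\le T}\Delta(A_t)$. We assume that each arm lies in some action and that some action is suboptimal. Let
$$\Delta_i\triangleq\min_{A\ni i}\Delta(A),\qquad I\triangleq\{i:\Delta_i>0\}.$$
Thus $I$ is the set of arms that lie in no optimal action, and $\Delta_i\ge\Delta$ on $I$. Both of our assumptions concern the marginals only.

**Assumption 1 (upper-tail envelope).** The agent knows $\kappa>0$ and a nonincreasing function $b:(0,\infty)\to[\kappa,\infty)$, with $\varepsilon\mapsto\varepsilon b(\varepsilon)$ nondecreasing, such that
$$\mathbb E\big(X_i-\mu_i-b(\varepsilon)\big)^+\le\varepsilon\qquad\text{for all }i\in[n],\ \varepsilon>0 .$$
Moreover, $\mathbb E|X_i|^q<\infty$ for some $q>2$. The agent knows neither $q$ nor this moment.

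**Assumption 2 (localization).** For each $i$, the agent knows a closed interval $J_i\ni\mu_i$, possibly $\mathbb R$. Either $J_i$ has length at most $\kappa$, or $\mathbb Ee^{\lambda(X_i-\mu_i)}\le e^{\kappa^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

The following examples are verified in Appendix A.

**Proposition 1.** *Both assumptions hold for each of these families.*

- *(B) $\|\mathbf X\|_\infty\le\kappa$, with $b\equiv2\kappa$.*
- *(G) $\kappa^2$-sub-Gaussian marginals, with $b(\varepsilon)=\kappa\sqrt{2\log(e+\kappa/\varepsilon)}$.*
- *(M$_p$), for $p\ge2$: $|\mu_i|\le\kappa/2$ and $\mathbb E|X_i-\mu_i|^p\le\kappa^p$, with $b(\varepsilon)=\kappa(1\vee\kappa/\varepsilon)^{1/(p-1)}$. For $p=2$, some higher moment is also required to be finite.*
- *(E$_b$) Assumption 1 holds for a given $b$, and $|\mu_i|\le\kappa/2$.*

## 3. Lower bound

A policy is *consistent* on a family if $R_T=o(T^a)$ for every $a>0$ and every law in the family.

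**Theorem 1.** *Take any family of Proposition 1, with its envelope $b$. Let $\mathcal A$ be a partition of $[n]$ into $n/m\ge2$ sets of size $m$. For every $V\in[0,nm\kappa^2/16]$ and $\Delta\in(0,m\kappa/16]$, the family contains a law with these values of $V$ and $\Delta$ on which every consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ \ge\ \Big(1-\frac mn\Big)\max\Big\{\frac{2V}\Delta-\frac{2n\Delta}m,\ \frac n6\,b\Big(\frac\Delta m\Big)\Big\}\ \ge\ \frac1{16}\Big(\frac{2V}\Delta+n\,b\Big(\frac\Delta m\Big)\Big).$$

The proof is in Appendix B. The first term is a bounded counterpart of Theorem 1 of Perrault et al. (2020). The second term is present even when $\boldsymbol\Sigma=0$. To discard an action, the agent must exclude a rare event on which all its arms jump by about $b(\Delta/m)$. This takes of order $m\,b(\Delta/m)\log(T)/\Delta$ plays, each of which costs $\Delta$.

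## 4. Main algorithm and its guarantees

A pair $(i,j)$, with $i=j$ allowed, is *feasible* if some action contains both arms. Let $N_{ij,t}$ be the number of rounds $u<t$ with $i,j\in A_u$, and let $N_{i,t}\triangleq N_{ii,t}$. We write $\langle\cdot\rangle_{ij}$ for the average over these rounds, and omit $t$ when it is clear.

Let $\hat\mu_i$ be the projection of $\langle X_i\rangle_{ii}$ onto $J_i$, and let $Y_{i,u}\triangleq X_{i,u}-\hat\mu_i$. Define
$$\hat\Sigma_{ij}\triangleq\langle Y_iY_j\rangle_{ij}+\kappa|\langle Y_i\rangle_{ij}|+\kappa|\langle Y_j\rangle_{ij}|,\qquad\hat\sigma_i^2\triangleq\max_{A\ni i}\sum_{j\in A}0\vee\hat\Sigma_{ij},$$
$$\hat\Delta_i\triangleq\max_{A}\hat\mu(A)-\max_{A\ni i}\hat\mu(A).$$
The last two terms of $\hat\Sigma_{ij}$ compensate for the means being computed on other rounds than the products. No observation is truncated. The exploration level is
$$g_t\triangleq12+\log(mt),\qquad L_t\triangleq g_t+10m\log g_t\ \sim\ \log t .$$

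**Proposition 2.** *Under Assumptions 1 and 2, fix a policy, an action $A$ and a round $t$. With probability at least $1-2/(tg_t^2)$, if every feasible pair has been observed, then for all $\varepsilon>0$,*
$$\mu(A)-\hat\mu(A)\le\sqrt{2L_t\sum_{i\in A}\frac{\hat\sigma_i^2}{N_i}}+8\,b(\varepsilon)L_t\sum_{i\in A}\frac1{N_i}+2m\varepsilon .$$

The proof is in Appendix C. The error terms involve only the counters $N_i$, and not the pair counters $N_{ij}$. This is why no term of order $n^2\log T$ appears in the regret.

We now turn this inequality into a per-arm index. Choose a nondecreasing function $\eta:(0,\infty)\to(0,1]$ such that $\eta(\varepsilon)/\varepsilon$ is nonincreasing, for example a constant. Set
$$c(v,\varepsilon)\triangleq\frac{2(1+\eta(\varepsilon))\,v}{\varepsilon}+22\,b\Big(\frac{\varepsilon\eta(\varepsilon)}{8m}\Big),\qquad w_i\triangleq\sup_{\varepsilon>0,\ \varepsilon\ge\hat\Delta_i}\ \min\Big\{\varepsilon,\ \frac{c(\hat\sigma_i^2,\varepsilon)L_t}{N_i}\Big\}.\tag{3}$$
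When $\hat\Delta_i$ is small, $w_i$ is a Bernstein-type confidence radius. Once $\hat\Delta_i$ exceeds this radius, $w_i$ drops to $c(\hat\sigma_i^2,\hat\Delta_i)L_t/N_i$.

> **Algorithm 1 (gap-scaled CUCB).** At each round $t\ge1$:
>
> - If some feasible pair has $N_{ij,t}\le\sqrt{\log t}$, play an action containing it. Such a round is *forced*.
> - Otherwise, play $A_t\in\arg\max_{A\in\mathcal A}\ \hat\mu(A)+w(A)$. Such a round is *regular*.

The index of a single arm may underestimate its mean. However, the largest index of an action is still optimistic (Appendix D).

**Lemma 1.** *In a regular round where the inequality of Proposition 2 holds for $A^*$, we have $\hat\mu(A_t)+w(A_t)\ge\mu(A^*)$.*

**Theorem 2.** *Under Assumptions 1 and 2, for every action set and all values of the gaps, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{i\in I}\left[\frac{2(1+\eta(\Delta_i))\,\sigma_i^2}{\Delta_i}+22\,b\Big(\frac{\Delta_i\,\eta(\Delta_i)}{8m}\Big)\right].$$
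*For $\eta\equiv1$, the right-hand side is at most $4V/\Delta+176\,n\,b(\Delta/m)$.*

Appendix E proves the theorem through the non-asymptotic bound (12). The idea is as follows. Let $c_i=c(\sigma_i^2,\Delta_i)$. In almost all rounds, the action played has an index close to $\mu(A^*)$. This forces $L_t\sum_{i\in B\cap I}c_i/N_i\le\Delta(B)$, approximately, for every action $B$. A suboptimal action is played only when its constraint is nearly tight. Together, these facts show that the ratio $x$ of the regret to $L_T\sum_{i\in I}c_i$ approximately satisfies $x\le1+\log x$, whose only solution is $x=1$.

The next two corollaries are proved in Appendix F.

**Corollary 1.** *Take $\eta(\varepsilon)=1\wedge\frac{\varepsilon}{m\kappa}$ for (B) and (G), and any constant $\eta\in(0,1]$ for (M$_p$). Then $\limsup_TR_T/\log T$ is at most*
$$\text{(B)}\ \ \sum_{i\in I}\Big[\frac{2\sigma_i^2}{\Delta_i}+46\kappa\Big],\qquad\text{(G)}\ \ \sum_{i\in I}\Big[\frac{2\sigma_i^2}{\Delta_i}+56\kappa\sqrt{\log\Big(e+\frac{m\kappa}{\Delta_i}\Big)}\Big],$$
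$$(\text M_p)\ \ \sum_{i\in I}\Big[\frac{2(1+\eta)\sigma_i^2}{\Delta_i}+22\kappa\Big(\frac{8m\kappa}{\eta\Delta_i}\Big)^{\frac1{p-1}}\Big].$$

On the instances of Theorem 1, $\sum_{i\in I}2\sigma_i^2/\Delta_i=(1-m/n)\,2V/\Delta$. Letting $\Delta\to0$ shows that the constant $2$ cannot be lowered.

**Corollary 2 (which tails allow adaptation).** *Fix $n$, $m$ and a family of Proposition 1. Let $b_0\triangleq\lim_{\varepsilon\downarrow0}\varepsilon b(\varepsilon)$.*

- *If $b_0=0$, then for every constant $\eta$, Algorithm 1 satisfies $\limsup_T\Delta R_T/\log T\le2(1+\eta)V+o(1)$ as $\Delta\to0$, uniformly over instances.*
- *If $b_0>0$ and $n/m\ge2$ is an integer, there are instances with $V=0$ and arbitrarily small $\Delta$ on which every consistent policy has $\liminf_T\Delta R_T/\log T\ge(n-m)m\,b_0/6$.*

For (M$_p$), the first case occurs exactly when $p>2$.

**Remark 1 (Theorem 2 implies (2)).** Let $\kappa=1$, and suppose $b(\varepsilon)\lesssim1\vee\varepsilon^{-1/3}$. This covers (G), and also (M$_4$). The gap condition in (2) then gives
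$$n\Delta\,b(\Delta/m)\lesssim nm^{1/3}(\Delta\vee\Delta^{2/3})\lesssim\frac{m^{1/3}\log(m+1)}{n}V\lesssim V .$$
So four moments suffice for a bound $O(V/\Delta)$, without the $\log^2(m+1)$ factor, on the whole range of (2).

## 5. Application to sparse outcomes

Suppose $\|\mathbf X\|_\infty\le1$ and $\|\mathbf X\|_1\le s$. For $i\in A$,
$$\sum_{j\in A}0\vee\Sigma_{ij}\le\sum_{j\in A}\big(\mathbb E|X_iX_j|+|\mu_i\mu_j|\big)\le2(s\wedge m)\,\mathbb E|X_i|,$$
which is Lemma 1 of Perrault et al. (2020). Hence $V\le2s(s\wedge m)$, and case (B) of Corollary 1 gives the following.

**Corollary 3.** *For all gaps, and without knowing $s$, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac{4s(s\wedge m)}\Delta+46n .$$

Their Corollary 1 gives order $\log^2(m+1)\,s(s\wedge m)/\Delta$ for small gaps, with an algorithm that takes $s$ as input.

## 6. Implementation details

Suppose that an oracle maximizes linear functions over $\mathcal A$. Adding a large weight to an arm forces it into the solution. So $O(n^2)$ initial calls find the feasible pairs and an action containing each. A regular round then uses $2n+2$ calls: $n$ for the $\hat\sigma_i^2$, $n+1$ for the $\hat\Delta_i$, and one for $A_t$.

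The bonus is $w_i=\min\{\varepsilon_i^*,\ c(\hat\sigma_i^2,\hat\Delta_i)L_t/N_i\}$, with the convention $c(\cdot,0)=\infty$. Here $\varepsilon_i^*$ solves the monotone scalar equation $\varepsilon=c(\hat\sigma_i^2,\varepsilon)L_t/N_i$. The method therefore applies efficiently to matroids, matchings and paths in acyclic graphs.

## 7. Discussion

Covariance adaptation needs no assumption on the dependence between arms. Its worst-case cost is an additive term of order $n\,b(\Delta/m)\log T$, set by the upper tails of the marginals.

Our optimality statements concern the coefficient of $\log T$, in the worst case over instances with given $n,m,V,\Delta$. A particular action set, or negative correlations, can allow a smaller coefficient. We have not optimized the $o(\log T)$ terms, and we do not claim a gap-free bound.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
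- S. Agrawal, S. Juneja and W. Koolen. Regret minimization in heavy-tailed bandits. COLT, 2021.
- J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.*, 2009.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inform. Theory*, 2013.
- A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
- R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.
- R. Combes, M. S. Talebi, A. Proutiere and M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.
- T. Cuvelier, R. Combes and E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. arXiv:2102.07254, 2021.
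- R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. NeurIPS, 2016.
- K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.
- X. Fan, I. Grama and Q. Liu. Exponential inequalities for martingales with applications. *Electron. J. Probab.*, 2015.
- G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.
- M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. UAI, 1998.
- J. Kim, M. Vojnović and M. Oh. Oracle-efficient combinatorial semi-bandits. NeurIPS, 2025.
- J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
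- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- S. Magureanu, R. Combes and A. Proutiere. Lipschitz bandits: regret lower bounds and optimal algorithms. COLT, 2014.
- P. Perrault, V. Perchet and M. Valko. Covariance-adapting algorithm for semi-bandits with application to sparse outcomes. COLT, 2020; arXiv:2604.13738.
- H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
- A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
- J. Zhou, P. Gaillard, T. Rahier, H. Zenati and J. Arbel. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. NeurIPS, 2024.

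## Appendix A. Proof of Proposition 1

In all appendices, $\xi_i\triangleq X_i-\mu_i$.

For (B), we have $\xi_i\le2\kappa$, and $X_i$ is $\kappa^2$-sub-Gaussian by Hoeffding's lemma.

For (G) and $x\ge\kappa$,
$$\mathbb E(\xi_i-x)^+\le\int_x^\infty e^{-y^2/(2\kappa^2)}dy\le\kappa e^{-x^2/(2\kappa^2)},$$
which is at most $\varepsilon$ at $x=b(\varepsilon)$. In these two cases, take $J_i=\mathbb R$.

For (M$_p$), use $\mathbb E(\xi_i-x)^+\le\kappa^p/x^{p-1}$. For (M$_p$) and (E$_b$), take $J_i=[-\kappa/2,\kappa/2]$. The monotonicity conditions on $b$ are immediate. ∎

## Appendix B. Proof of Theorem 1

Let $B_1,\dots,B_{n/m}$ be the actions. Put $\delta=\Delta/m\le\kappa/16$ and $z=\sqrt{V/(nm)}\le\kappa/4$, and let $U_k$ be independent uniform signs. All arms of $B_k$ have the same outcome
$$-\delta\,\mathbb I\{k\ne1\}+zU_k .$$
Then $\sigma_i^2=mz^2=V/n$, and every $B_k$ with $k\neq1$ has gap $\Delta$. Any law with $\|\mathbf X\|_\infty\le\kappa/2$ belongs to all four families, so this one does.

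Fix $k\ne1$, and let $P$ be the law of the outcome on $B_k$. We use the standard change-of-measure bound (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). Suppose that replacing $P$ by $Q$ keeps the instance in the family and makes $B_k$ the unique optimal action. Then a consistent policy plays $B_k$ at least $(1-o(1))\log T/\mathrm{KL}(P\|Q)$ times in expectation.

**First alternative: a biased sign.** Suppose $\delta<z$, since otherwise the first term in the maximum is nonpositive. Give $U_k$ mean $y\in(\delta/z,1)$. The support does not change, and
$$\mathrm{KL}(P\|Q)=-\tfrac12\log(1-y^2)\le\frac{y^2}{2(1-y^2)} .$$
Letting $y\downarrow\delta/z$, action $B_k$ contributes at least $m(2z^2/\delta-2\delta)$ to the coefficient of $\log T$. Summing over $k\neq1$ gives the first term.

**Second alternative: a rare jump.** Let $x=b(\delta)/4\ge\kappa/4$, so that $\delta/x\le1/4$. Take $\pi>\delta/x$ close enough to $\delta/x$ that
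$$\pi<1/2,\qquad\pi x\le2\delta,\qquad\pi x(1-\pi)\le\delta .$$
With an independent $\zeta\sim\mathrm{Bernoulli}(\pi)$, let $Q$ be the law of $-\delta+(1-\zeta)zU_k+\zeta x$. Its mean is $\pi x-\delta\in(0,\delta]$, and its centered version is $\xi=(1-\zeta)zU_k+x(\zeta-\pi)$. We check that it stays in the family.

- **(B)** Here $x=\kappa/2$, so the outcome lies in $[-\kappa/2,\kappa/2]$.
- **(E$_b$)** If $\varepsilon\le\delta$, then $\xi\le z\vee x\le b(\varepsilon)$. If $\varepsilon>\delta$, then $\mathbb E(\xi-b(\varepsilon))^+\le\pi x(1-\pi)\le\varepsilon$.
- **(M$_p$)** We have $\mathbb E|\zeta-\pi|^p\le\pi$ and $\pi x^p\le2\delta x^{p-1}=8(\kappa/4)^p$. Hence $\|\xi\|_p\le(1+\sqrt8)\kappa/4\le\kappa$.
- **(G)** By Kearns and Saul (1998), $\zeta-\pi$ is sub-Gaussian with variance proxy $\frac{1-2\pi}{2\log((1-\pi)/\pi)}\le\frac1{2\log(1/\pi)}$. Condition on $\zeta$, and use $1/\pi\ge\kappa/(8\delta)$ and $\kappa/\delta\ge16$. This shows that $\xi$ has variance proxy at most
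$$z^2+\frac{x^2}{2\log(1/\pi)}\le\frac{\kappa^2}{16}+\frac{\kappa^2}{16}\cdot\frac{\log(e+\kappa/\delta)}{\log(\kappa/(8\delta))}\le\frac{6\kappa^2}{16}.$$

Since $Q\ge(1-\pi)P$, we have $\mathrm{KL}(P\|Q)\le-\log(1-\pi)\le\pi/(1-\pi)$. Letting $\pi\downarrow\delta/x$, action $B_k$ contributes at least $mx(1-\delta/x)\ge m\,b(\delta)/6$. Summing over $k\ne1$ gives the second term.

For the last inequality of the theorem, average the two terms with weights $1/8$ and $7/8$, then use $2\delta\le b(\delta)/8$ and $1-m/n\ge1/2$. ∎

## Appendix C. Proof of Proposition 2

In Appendices C to E we rescale so that $\kappa=1$. Write $g=g_t$, $L=L_t$, $d_i=\mu_i-\hat\mu_i$, and
$$\ell\triangleq(1-6/g)L\ \ge\ \log t+5m\log g .$$
Projection onto $J_i$ moves the empirical mean towards $\mu_i$. Therefore
$$d_i>0\ \Longrightarrow\ \mu_i-\langle X_i\rangle_{ii}\ge d_i.\tag{4}$$

**Step 1: a supermartingale.** For $a\in(0,1)$ and $z\in\mathbb R$,
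$$\exp\Big(z-\frac{z^2}{2(1-a)}\Big)\le\max\{1+z,\,1-a\}=1+z+(-z-a)^+ .$$
Indeed, on $[-a,\infty)$ the function $\log(1+z)-z+\frac{z^2}{2(1-a)}$ has derivative $\frac{z(z+a)}{(1+z)(1-a)}$, so its minimum is $0$, at $z=0$. On $(-\infty,-a]$, the left-hand side is increasing.

Fix a nonzero $\boldsymbol\lambda\in\mathbb R_+^n$ supported in $A$, and put
$$Z_u=-\sum_{i\in A_u}\lambda_i\xi_{i,u},\qquad\beta=\max_i\mathbb E\big(\xi_i-a/\|\boldsymbol\lambda\|_1\big)^+ .$$
Given the past and $A_u$, the variable $Z_u$ is centered. Also,
$$(-Z_u-a)^+\le\sum_{i\in A_u}\lambda_i\big(\xi_{i,u}-a/\|\boldsymbol\lambda\|_1\big)^+ .$$
So $\exp\big(Z_u-\frac{Z_u^2}{2(1-a)}\big)$ has conditional expectation at most $\exp(\beta\sum_{i\in A_u}\lambda_i)$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$\sum_{u<t}Z_u-\frac1{2(1-a)}\sum_{u<t}Z_u^2-\beta\sum_i\lambda_iN_i\le\ell.\tag{5}$$
For a sub-Gaussian arm, $\mathbb Ee^{-\xi_i}\le e^{1/2}$ gives in the same way, with probability at least $1-e^{-\ell}$,
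$$N_i\big(\mu_i-\langle X_i\rangle_{ii}-1/2\big)\le\ell.\tag{6}$$

**Step 2: covering.** We require (6) for all sub-Gaussian arms of $A$. We require (5) for all $a\in\{k/g:1\le k\le g/2\}$ and all nonzero $\boldsymbol\lambda$ supported in $A$ with coordinates in
$$\{0\}\cup\{e^{-k/g}:1\le k\le\lceil g\log(mt)\rceil\},$$
where $k$ ranges over integers. This last set has at most $g^2$ elements. So the failure probability is at most $(g^{2m+1}+m)e^{-\ell}\le2/(tg^2)$.

Work on the complementary event, fix $\varepsilon>0$, and write $b=b(\varepsilon)\ge1$. If $i\in A$ has $d_i>1$, then $J_i$ has length more than $1$, so arm $i$ is sub-Gaussian. By (4) and (6), $d_i\le2L/N_i$. For the other arms, define
$$S=\{i\in A:2\varepsilon<d_i\le1\},\quad D=\sum_{i\in S}(d_i-2\varepsilon),\quad v=\sum_{i\in S}\frac{\hat\sigma_i^2}{N_i},\quad h=\sum_{i\in S}\frac1{N_i}.$$
Then $d(A)\le D+2m\varepsilon+\sum_{i\in A\setminus S}2L/N_i$. It remains to prove $D\le\sqrt{2Lv}+8bLh$, and we may assume $D>8bLh$.

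Set $\theta=2\ell/D$. Then $\theta hb<1/4$. Since $D\le m$, we have $\theta/N_i\in[1/(mt),1/4]$ for $i\in S$. We can therefore choose grid points $\boldsymbol\lambda$, supported on $S$, and $a$ such that
$$e^{-1/g}\,\theta/N_i\le\lambda_i\le\theta/N_i\quad(i\in S),\qquad\theta hb\le a\le\theta hb+1/g\le1/2 .$$
As $b\|\boldsymbol\lambda\|_1\le a$, we get $\beta\le\varepsilon$ and $\|\boldsymbol\lambda\|_1\le a$.

**Step 3: the quadratic variation.** Let $M=\sum_i\lambda_iN_id_i$. By (4), $\sum_uZ_u\ge M$. Since $-\xi_{i,u}=d_i-Y_{i,u}$ and $0<d_i\le1$ on $S$,
$$\sum_{u<t}Z_u^2=\sum_{i,j}\lambda_i\lambda_jN_{ij}\big\langle(d_i-Y_i)(d_j-Y_j)\big\rangle_{ij}\le\sum_{i,j}\lambda_i\lambda_jN_{ij}\big(d_id_j+\hat\Sigma_{ij}\big).$$
The terms $d_id_j$ contribute at most $\|\boldsymbol\lambda\|_1M\le aM$, because $N_{ij}\le N_i$. For the other terms, we realign the axes using $\lambda_i\lambda_j\le(\lambda_i^2+\lambda_j^2)/2$:
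$$\sum_{u<t}\sum_{i,j\in A_u}\lambda_i\lambda_j\hat\Sigma_{ij}\le\sum_{u<t}\sum_{i\in A_u}\lambda_i^2\sum_{j\in A_u}0\vee\hat\Sigma_{ij}\le\sum_i\lambda_i^2N_i\hat\sigma_i^2\le\theta^2v .$$

**Step 4: conclusion.** Insert these bounds in (5). Since $2(1-a)\ge1$,
$$\ell\ge(1-a)\sum_i\lambda_iN_i(d_i-2\varepsilon)-\frac{\theta^2v}{2(1-a)}\ge(1-a)e^{-1/g}\theta D-\frac{\theta^2v}{2(1-a)} .$$
Multiplying by $(1-a)/\theta$ gives
$$(1-a)^2e^{-1/g}D\le\frac\ell\theta+\frac{\theta v}2=\frac D2+\frac{\ell v}D .$$
Moreover, $(1-a)^2e^{-1/g}\ge1-2a-1/g\ge1-2\theta hb-3/g$. Hence $(1/2-3/g)D\le\ell v/D+4b\ell h$, that is, $D\le2Lv/D+8bLh$. This implies $D\le\sqrt{2Lv}+8bLh$. ∎

## Appendix D. Properties of the bonus and proof of Lemma 1

The conditions on $b$ and $\eta$ imply that $c(v,\varepsilon)$ is nonincreasing in $\varepsilon$. They also imply that $\varepsilon^2c(v,\varepsilon)$ is nondecreasing in $\varepsilon$: for the second term of $c$, write $\varepsilon^2=\varepsilon\eta(\varepsilon)\cdot\varepsilon/\eta(\varepsilon)$. In addition, $c\ge22$, and $c(\cdot,\varepsilon)$ is $(4/\varepsilon)$-Lipschitz.

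Put $f_i(\varepsilon)=c(\hat\sigma_i^2,\varepsilon)L_t/N_i$. Since $f_i$ is nonincreasing, (3) gives the following for $\varepsilon>0$.

- **(W1)** If $\varepsilon\ge\hat\Delta_i$, then $w_i\ge\min\{\varepsilon,f_i(\varepsilon)\}$.
- **(W2)** If $\varepsilon\le\hat\Delta_i$, then $w_i\le f_i(\varepsilon)$.
- **(W3)** In all cases, $0\le w_i\le\max\{\varepsilon,f_i(\varepsilon)\}$.

**Proof of Lemma 1.** If $\max_A\hat\mu(A)\ge\mu(A^*)$, the claim follows from $w\ge0$. Otherwise, let $d=\mu(A^*)-\hat\mu(A^*)>0$. For every $i\in A^*$,
$$\hat\Delta_i\le\max_A\hat\mu(A)-\hat\mu(A^*)<d .$$
Write $\eta=\eta(d)$, $b=b(\eta d/(8m))$, $v=\sum_{i\in A^*}\hat\sigma_i^2/N_i$, $h=\sum_{i\in A^*}1/N_i$ and $y=(1-\eta/4)d$. Proposition 2 with $\varepsilon=\eta d/(8m)$ gives
$$y\le\sqrt{2L_tv}+8bL_th\le\frac y2+\frac{L_tv}y+8bL_th .$$
Since $(1-\eta/4)^{-2}\le1+\eta$ and $16/(1-\eta/4)\le22$, it follows that
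$$d\le\frac{2(1+\eta)L_tv}d+22\,bL_th=\sum_{i\in A^*}f_i(d).$$
By (W1), $w(A^*)\ge\sum_{i\in A^*}\min\{d,f_i(d)\}\ge d$. So the index of $A^*$ is at least $\mu(A^*)$, and so is that of $A_t$. ∎

## Appendix E. Proof of Theorem 2

We may assume $q\in(2,4]$ in Assumption 1. We first control the estimation errors.

**Lemma 2.** *There are random variables $W_r\ge0$, for $r\ge0$, with $\mathbb EW_r\le C_Xn^2(1\vee r)^{-(1-2/q)}$, where $C_X$ depends only on $q$ and $\max_i\mathbb E|\xi_i|^q$. In every round where all feasible pairs have $N_{ij}>r$,*
$$|\hat\mu_i-\mu_i|\le W_r,\qquad|\hat\sigma_i^2-\sigma_i^2|\le mW_r,\qquad|\hat\Delta_i-\Delta_i|\le2mW_r .$$

*Proof.* The action $A_u$ is chosen before $\mathbf X_u$ is drawn. So for each feasible pair, the successive joint observations of $(\xi_i,\xi_j)$ form an i.i.d. sequence, which we extend by independent copies if it is finite.

Over all feasible ordered pairs and all $k>r$, let $\alpha_r$ be the supremum of the absolute average of the first $k$ values of $\xi_j$. Define $\omega_r$ in the same way for $\xi_i\xi_j-\Sigma_{ij}$. Put $W_r=\omega_r+3\alpha_r^2+4\alpha_r$.

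In the rounds considered, $|\hat\mu_i-\mu_i|\le\alpha_r$. Expanding $Y_i=\xi_i-(\hat\mu_i-\mu_i)$ then gives $|\hat\Sigma_{ij}-\Sigma_{ij}|\le W_r$. The three inequalities follow.

The averages $\bar G_k$ of centered i.i.d. variables $G_1,G_2,\dots$ form a reverse martingale. For $\nu\in(1,2]$, von Bahr and Esseen (1965) give $\mathbb E|\sum_{u\le k}G_u|^\nu\le2k\,\mathbb E|G_1|^\nu$. With Doob's inequality,
$$\Big\|\sup_{k>r}|\bar G_k|\Big\|_\nu\le\frac{2\nu}{\nu-1}(1\vee r)^{1/\nu-1}\|G_1\|_\nu .$$
Apply this with $\nu=q/2$ for $\omega_r$ and $\nu=2$ for $\alpha_r$, and sum over pairs. ∎

**Parameters.** Let $c_i=c(\sigma_i^2,\Delta_i)$ for $i\in I$, and $K=\sum_{i\in I}c_i$. We must prove $\limsup_TR_T/\log T\le K$. Fix $\gamma\in(0,1/8]$ and set
$$\varepsilon_0=\frac{\gamma\Delta}{4m},\qquad\varepsilon_1=\frac{\varepsilon_0}{4m},\qquad\rho=\frac{\gamma\varepsilon_0}m,\qquad\chi=\frac{1+\gamma}{(1-\gamma)^3},$$
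$$H=\sum_{i\in[n]}\Big(\frac{c(\sigma_i^2,\varepsilon_1)}{\varepsilon_1}+\frac{4m\rho}{\varepsilon_1^2}\Big),\qquad F_t=n^2\big(1+\sqrt{\log t}\big).$$
Take any $r\ge1/\gamma$ large enough that
$$F_t+HL_t<t/2\qquad\text{for all }t\ge t_0\triangleq e^{r^2},\tag{7}$$
and let $t_1=\lceil2t_0\rceil$. Lemma 2 applies with $W_0$ in all regular rounds, and with $W_r$ in regular rounds $t\ge t_0$.

A regular round is called *wide* if $w(A_t)>\varepsilon_0/4$, and *quiet* otherwise. Let $\mathcal R=\sum_{t\le T}\Delta(A_t)$.

**Step 1: counting forced and wide rounds.** Each forced round up to time $t$ increments a pair counter that is at most $\sqrt{\log t}$. So there are at most $F_t$ such rounds.

In a wide round up to time $t$, some $i$ in the action played has $w_i>\varepsilon_1$. By (W3), $1\le N_i<c(\hat\sigma_i^2,\varepsilon_1)L_t/\varepsilon_1$, and $N_i$ is then incremented. Lemma 2 and the Lipschitz property of $c$ give
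$$\#\{\text{wide rounds in }[1,t]\}\le H\Big(1\vee\frac{W_0}\rho\Big)L_t,\qquad\#\{\text{wide rounds in }[t_0,t]\}\le H\Big(1\vee\frac{W_r}\rho\Big)L_t.\tag{8}$$

**Step 2: a crude bound.** Call a round *exceptional* in any of three cases:

- it is forced;
- it is regular and the conclusion of Lemma 1 fails;
- it is regular and $\hat\mu(A_t)-\mu(A_t)>\Delta/2$.

The expected number of rounds of the second kind is at most $\sum_t2/(tg_t^2)\le1$.

For the third kind, let $y=\Delta/(2m)$, and let $S_{i,k}$ be the sum of the first $k$ centered observations of arm $i$. Some $i\in A_t$ has $S_{i,N_i}>yN_i$, and therefore
$$N_i<\frac2y\,\sup_{k\ge0}\big(S_{i,k}-yk/2\big).$$
By Kingman (1962), a random walk with i.i.d. increments of mean $-a<0$ and variance $v$ has expected maximum at most $v/(2a)$. So the expected number of such rounds is at most $\sum_i2\Sigma_{ii}/y^2=8m^2\operatorname{tr}\boldsymbol\Sigma/\Delta^2$.

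Let $\Xi$ be $\Delta_{\max}$ times the total number of exceptional rounds in $[1,T]$ and wide rounds in $[1,t_1]$. Then
$$\mathbb E\,\Xi\le\Delta_{\max}\Big[F_T+1+\frac{8m^2\operatorname{tr}\boldsymbol\Sigma}{\Delta^2}+H\Big(1+\frac{\mathbb EW_0}\rho\Big)L_{t_1}\Big].\tag{9}$$

In a non-exceptional round, $\Delta(A_t)\le w(A_t)+\Delta/2$. If $A_t$ is suboptimal, the round is therefore wide. Thus $\Xi$ bounds the total regret of the forced rounds and of the rounds before $t_1$. On the event $\{W_r>\rho\}$, (8) gives
$$\mathcal R\le\Xi+\Delta_{\max}HL_TW_r/\rho .$$

**Step 3: constraints on the counters when $W_r\le\rho$.** In regular rounds $t\ge t_0$, we have $|\hat\Delta_i-\Delta_i|\le2m\rho\le\varepsilon_0/4$. For $\varepsilon\ge\varepsilon_0$, we also have
$$|c(\hat\sigma_i^2,\varepsilon)-c(\sigma_i^2,\varepsilon)|\le4m\rho/\varepsilon_0=4\gamma\le\gamma\,c(\sigma_i^2,\varepsilon).$$
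For $i\in I$, we have $\varepsilon_0\le\gamma\Delta_i/4$. Since $\varepsilon^2c(v,\varepsilon)$ is nondecreasing,
$$c(\sigma_i^2,\Delta_i+\varepsilon_0)\ge(1-\gamma)c_i,\qquad c(\sigma_i^2,\Delta_i-\varepsilon_0)\le(1+\gamma)c_i .$$

Fix $t\in[t_1,T]$. By (7) and (8), there is a quiet round $\tau\in[t/2,t]$. As $L_t/g_t$ is nonincreasing in $t$,
$$L_\tau/L_t\ge g_\tau/g_t\ge1-(\log2)/g_t\ge1-\gamma .$$
Because $A_\tau$ maximizes the index, every $B\in\mathcal A$ satisfies
$$w_\tau(B)\le\hat\mu_\tau(A_\tau)-\hat\mu_\tau(B)+\varepsilon_0/4\le\Delta(B)+\varepsilon_0/2 .$$
In particular, $w_{i,\tau}\le\Delta_i+\varepsilon_0/2$ for every arm $i$. Apply (W1) with $\varepsilon=\Delta_i+\varepsilon_0$. The minimum cannot equal $\varepsilon$, so
$$w_{i,\tau}\ge\frac{c(\hat\sigma_{i,\tau}^2,\Delta_i+\varepsilon_0)L_\tau}{N_{i,\tau}}\ge(1-\gamma)^2\,\frac{c(\sigma_i^2,\Delta_i+\varepsilon_0)L_t}{N_{i,t}} .$$
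We draw two consequences.

First, for $i\in I$ the right-hand side is at least $(1-\gamma)^3c_iL_t/N_{i,t}$. An optimal action contains no arm of $I$, and a suboptimal action $B$ has $\varepsilon_0/2\le\gamma\Delta(B)$. Summing over $i\in B\cap I$ gives
$$L_t\sum_{i\in B\cap I}\frac{c_i}{N_{i,t}}\le\chi\,\Delta(B)\qquad\text{for all }B\in\mathcal A,\ t\in[t_1,T].\tag{10}$$

Second, let $i\notin I$, so that $\Delta_i=0$ and $w_{i,\tau}\le\varepsilon_0/2$. If round $t$ is regular, then
$$\frac{c(\hat\sigma_{i,t}^2,\varepsilon_0)L_t}{N_{i,t}}\le\frac{1+\gamma}{(1-\gamma)^2}\cdot\frac{\varepsilon_0}2\le\varepsilon_0,$$
and (W3) gives $w_{i,t}\le\varepsilon_0$.

Now let $t\in[t_1,T]$ be regular, with $A_t$ suboptimal. Comparing the indices of $A_t$ and $A^*$ gives $\Delta(A_t)\le w_t(A_t)+2m\rho$. For $i\in I$, (W2) with $\varepsilon=\Delta_i-\varepsilon_0$ gives $w_{i,t}\le(1+\gamma)^2c_iL_t/N_{i,t}$. Since $m\varepsilon_0+2m\rho\le\gamma\Delta(A_t)$,
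$$(1-\gamma)\Delta(A_t)\le(1+\gamma)^2L_t\sum_{i\in A_t\cap I}\frac{c_i}{N_{i,t}}.\tag{11}$$

**Step 4: self-bounding when $W_r\le\rho$.** If $T<t_1$, then $\mathcal R\le\Xi$. The same holds if $I=\emptyset$, by (11). Otherwise, define for $t\in[t_1,T+1]$
$$\Phi_t=\sum_{i\in I}c_i\log\frac{N_{i,T+1}}{N_{i,t}} .$$
This sequence is nonincreasing and ends at $0$. For $t\ge t_1$ we have $N_{i,t}\ge N_{i,\tau}>r\ge1/\gamma$, so $\log(1+1/N_{i,t})\ge1/((1+\gamma)N_{i,t})$. Thus (11) gives, in every regular round $t\in[t_1,T]$,
$$\Delta(A_t)\le\frac{(1+\gamma)^3}{1-\gamma}L_t(\Phi_t-\Phi_{t+1})\le\chi L_t(\Phi_t-\Phi_{t+1}).$$

Next, fix $t\in[t_1,T]$ and sum (10) over $B=A_1,\dots,A_T$. By the weighted arithmetic–geometric mean inequality,
$$\chi\mathcal R\ge L_t\sum_{i\in I}c_i\frac{N_{i,T+1}}{N_{i,t}}\ge L_tK\,e^{\Phi_t/K}.$$
Hence $L_t\le\min\{L_T,(\chi\mathcal R/K)e^{-\phi/K}\}$ for every $\phi\in[\Phi_{t+1},\Phi_t]$. For any $x\ge1$, splitting the integral below at $\phi=K\log x$ gives
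$$\mathcal R\le\Xi+\chi\int_0^\infty\min\Big\{L_T,\frac{\chi\mathcal R}Ke^{-\phi/K}\Big\}d\phi\le\Xi+\chi KL_T\log x+\frac{\chi^2\mathcal R}x .$$
Take $x=\chi^2(1+\sqrt\gamma)$ and rearrange:
$$\mathcal R\le(1+\gamma^{-1/2})\,\Xi+C_\gamma KL_T,\qquad C_\gamma\triangleq(1+\gamma^{-1/2})\,\chi\log\big(\chi^2(1+\sqrt\gamma)\big).$$
Since $\chi=1+O(\gamma)$, we have $C_\gamma=1+O(\sqrt\gamma)$.

**Conclusion.** Combining Steps 2 and 4, for every $T\ge1$,
$$R_T\le C_\gamma KL_T+(1+\gamma^{-1/2})\,\mathbb E\,\Xi+\frac{\Delta_{\max}H\,\mathbb EW_r}{\rho}L_T,\tag{12}$$
where $\mathbb E\,\Xi$ is bounded in (9) and $\mathbb EW_r$ in Lemma 2.

For fixed $\gamma$ and $r$, we have $\mathbb E\,\Xi=O(\sqrt{\log T})$ and $L_T\sim\log T$. The constants $H$ and $\rho$ do not depend on $r$. Divide (12) by $\log T$, and let $T\to\infty$, then $r\to\infty$, then $\gamma\to0$. This gives $\limsup_TR_T/\log T\le K$.

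The statement for $\eta\equiv1$ follows from $\Delta_i\ge\Delta$ and $b(\varepsilon/8)\le8b(\varepsilon)$. ∎

## Appendix F. Proofs of Corollaries 1 and 2

**Corollary 1.** In cases (B) and (G), $\sigma_i^2\le m\kappa^2$, so $2\eta(\Delta_i)\sigma_i^2/\Delta_i\le2\kappa$. For (B), the envelope term equals $44\kappa$.

For (G), put $y=m\kappa/\Delta_i$. Since $e+8y(1\vee y)\le(e+y)^3$, the envelope term is
$$22\kappa\sqrt{2\log\big(e+8y(1\vee y)\big)}\le54\kappa\sqrt{\log(e+y)} .$$

For (M$_p$), substitute $b$ in Theorem 2 and note that $\Delta_i\le m\kappa$. ∎

**Corollary 2.** Put $\varepsilon=\eta\Delta/(8m)$. Theorem 2 gives
$$\limsup_T\frac{\Delta R_T}{\log T}\le2(1+\eta)V+\frac{176\,nm}{\eta}\,\varepsilon b(\varepsilon),$$
which proves the first claim. For the second, apply Theorem 1 with $V=0$ and use $\Delta\,b(\Delta/m)\ge m\,b_0$. ∎
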